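# A Sharp Mixing Threshold for the Stability of Independent Resampling Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent resampling gives each of the $N$ particles of a filter its own pool of $N$ candidates. Over one time step, it keeps the mean of classical resampling and has variance $O(1/N)$ for bounded test functions, however sharp the likelihood. We determine how much mixing is needed for this guarantee to hold at all times. We consider the unweighted filter that proposes from the transition density, with arbitrary positive likelihoods, and we assume that the transition density varies by a factor at most $\kappa$ with the previous state. The threshold is an explicit constant $\kappa_c\approx7.589$. For $\kappa<\kappa_c$, the variance is $O(1/N)$ and the particles forget their initial positions in $O(\log N)$ steps, uniformly in time and in the likelihoods. For every $\kappa>\kappa_c$ and every large $N$, we construct a time-homogeneous model, depending on $N$, in which the filter sustains a spurious oscillation. Its variance reaches order one within $O(\log N)$ steps, and forgetting takes $e^{\Theta(N)}$ steps. In that model the classical filter with the same sampling budget is accurate at all times. A second example, for large $\kappa$, shows that the classical filter can be far more accurate even with only $N$ particles.

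## I. Introduction

Let $\{X_k\}_{k\ge0}$ be a Markov chain with initial law $\mu_0$ and transition probability density functions (pdfs) $f_k(z|x)$, observed through a process $\{Y_k\}_{k\ge1}$. We fix the observations and write $g_k(z)=g_k(y_k|z)$ for the likelihood at time $k$. The quantity to be computed is

$$\Theta_k=\int\varphi(x_k)\,p(x_k|y_{1:k})\,dx_k,\qquad |\varphi|\le1 .$$

We assume only that $0<g_k<\infty$ and that, for some $\kappa>1$,

$$f_k(z|x)\le\kappa\,f_k(z|x')\qquad\text{for all }k,x,x',z. \tag{1}$$

The usual strong mixing condition $\sigma^-\le f_k\le\sigma^+$ implies (1) with $\kappa=\sigma^+/\sigma^-$.

A particle filter (PF) starts from $N\ge2$ i.i.d. draws from $\mu_0$. Given the particles $X_{k-1}^1,\dots,X_{k-1}^N$, a *pool* consists of independent candidates $Z^j\sim f_k(\cdot|X_{k-1}^j)$, $1\le j\le N$, with weights proportional to $g_k(Z^j)$. The classical Sampling Importance Resampling (SIR) filter [3] draws all $N$ new particles from one pool, with replacement. When the likelihood is sharp, they may all be copies of one candidate.

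Lamberti, Petetin, Desbouvries and Septier [1] proposed to draw each new particle from a fresh pool, at a cost of $N^2$ candidates per step. We call this the I-SIR filter. Let $\widehat\Theta^{\rm SIR}_{N,k}$ and $\widehat\Theta^{\rm I\text{-}SIR}_{N,k}$ be the averages of $\varphi$ over the particles of the two filters. It is proved in [1] that, given the same previous particles, these estimates have the same mean and the second has no larger variance. That conditional variance is at most $1/N$ for every likelihood. The comparison was later extended to semi-independent schemes [2], again over a single step.

Much more is known about the exact and classical filters over many steps. Under (1), the exact filter forgets its initial law geometrically, for every $\kappa$ and uniformly in the likelihoods [4], [5]. Under strong mixing and a bound on $\sup g_k/\inf g_k$, the classical PF has time-uniform mean square error $O(1/N)$ [6], and its particles forget their initial positions in $O(\log N)$ steps [7]. The constants in these PF results deteriorate as the likelihood sharpens, which is the situation that independent resampling was designed for.

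We therefore ask whether the likelihood-free guarantee of [1] can be made uniform in time. Define the *forgetting time* of a PF as the least $n$ such that any two particle configurations, imposed at any common time, lead $n$ steps later to laws within total variation distance $1/2$. Let $\rho$ be the unique root in $(0,1)$ of

$$\rho e^{2-\rho}+\frac{\rho}{1+\rho}=e,\qquad\text{and set}\qquad \kappa_c=1+(1+\rho)e^{2-\rho}. \tag{2}$$

Then $0.558<\rho<0.559$ and $7.58<\kappa_c<7.6$. We prove that, in the worst case over models satisfying (1), the I-SIR filter behaves as follows.

| | variance, worst time | forgetting time |
|---|---|---|
| $1<\kappa<\kappa_c$ | $\Theta(1/N)$ | $\Theta(\log N)$ |
| $\kappa>\kappa_c$ | $\Theta(1)$ | $e^{\Theta(N)}$ |

The reason is that independence makes the particles follow a deterministic map even when the weights degenerate. This map need not be close to Bayes' rule, and its nonlinearity can overcome the mixing of the signal. It is known that nonlinear Markov chains with positive transitions can oscillate [8], as can infinite-population genetic algorithms [9], [10]. Our contribution is to show that this happens to the filter of [1], and to locate the threshold exactly.

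Section II studies one resampling step as a map on distributions. Section III proves the two sides of the threshold. Section IV compares the I-SIR filter with the classical one, and Section V concludes. All proofs are in the Appendix.

## II. Independent resampling viewed as a nonlinear map

We begin with the static case. Fix a weight function $0<g<\infty$ and a transition pdf $f$ satisfying (1), and write $\mu f(z)=\int f(z|x)\mu(dx)$. Let $\phi(\eta_1,\dots,\eta_N)$ be the law of a particle selected, with probabilities proportional to $g(Z^j)$, among independent candidates $Z^j\sim\eta_j$. We abbreviate $\phi(\eta,\dots,\eta)$ to $\phi(\eta)$. This is the compound pdf $\tilde q_N$ of [1].

We use the total variation distance ${\rm TV}\in[0,1]$, the Kullback–Leibler divergence ${\rm KL}$, and the Hellinger distance, defined by $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. They satisfy [11, §2.4]

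$${\rm TV}\le H\le\sqrt{\rm KL},\qquad 1-{\rm TV}\ge\tfrac12(1-H^2/2)^2\ge\tfrac12e^{-\rm KL}, \tag{3}$$

and $1-H^2/2$ is multiplicative over product measures. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

### A. Sensitivity of the SIR mechanism

In a filter, the candidates of a pool have different parents. The first result shows that they can be treated as identically distributed, with an error that does not depend on $g$.

**Proposition 1.**

(a) If $e^{-\epsilon}\eta_j\le\eta_j'\le e^{\epsilon}\eta_j$ for all $j$, then $\phi(\eta_1,\dots,\eta_N)$ and $\phi(\eta'_1,\dots,\eta'_N)$ satisfy $H\le2\epsilon$ and ${\rm KL}\le e^{2\epsilon}$.

(b) If $X^1,\dots,X^N$ are i.i.d. from $\mu$ and $Q=\phi(f(\cdot|X^1),\dots,f(\cdot|X^N))$, then

$${\rm E}\,H^2\big(Q,\phi(\mu f)\big)\le\kappa^4/N .$$

It remains to find out whether successive steps damp these errors or amplify them.

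### B. An extremal inequality

Selection can be represented as a race between exponential clocks; see e.g. [12]. After a change of time, the winner arrives at a unit exponential time $\tau$. A small relative perturbation of the proposal has two effects. It changes the arrival rate of the winner, by a relative amount $S$, and it changes the probability that nobody arrived earlier. For large $N$, the combined effect is $-F$, where

$$F=\int_0^\tau\sigma(t)\,dt-S,\qquad\sigma(t)={\rm E}[S\,|\,\tau=t]. \tag{4}$$

This relation between perturbations of a hazard rate and of a density is familiar from survival analysis [13]. The next transition averages $F$ against a weight that varies by a factor at most $\kappa$. The constant $\kappa_c$ comes from the following inequality.

**Proposition 2.** Let $\tau$ be unit exponential, let $S$ take its values in a subinterval of $[-1,1]$ of length $1+\rho$, and define $F$ by (4). As $R$ ranges over the random variables with values in $[1,\kappa_c]$, the numbers ${\rm E}[FR]/{\rm E}[R]$ all lie in one subinterval of $[-1,1]$ of length $1+\rho$.

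This inequality is attained. Let $S=1$ when $\tau\le2-\rho$. For larger $\tau$, let $S$ equal $1$ or $-\rho$, with conditional mean zero. Taking $R=\kappa_c$ on $\{S=-\rho\}$ and $R=1$ elsewhere gives the ratio $1$. Using the event $\{\tau\le1-\rho\}$ instead gives $-\rho$. Section III-B turns this configuration into a hidden Markov model.

### C. Contraction of one step

Proposition 2 suggests measuring a relative perturbation $s$ by the norm

$$\|s\|_*=\max\Big\{\sup|s|,\ \frac{\sup s-\inf s}{1+\rho}\Big\}.$$

**Proposition 3.** Let $1<\kappa<\kappa_c$. Let $(\eta_\theta)_{0\le\theta\le1}$ be pdfs such that $\partial_\theta\eta_\theta=s_\theta\eta_\theta$ pointwise, with $s_\theta$ bounded uniformly in $\theta$. Then $\eta_\theta^+=\phi(\eta_\theta)f$ satisfies $\partial_\theta\eta^+_\theta=s_\theta^+\eta_\theta^+$, where

$$\|s_\theta^+\|_*\le\Big(\frac{1-1/\kappa}{1-1/\kappa_c}+\frac{4\kappa}{N}\Big)\|s_\theta\|_* .$$

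### D. Summary

For every $\kappa$, one I-SIR step follows the map $\mu\mapsto\phi(\mu f)$ up to an error of order $N^{-1/2}$. For $\kappa<\kappa_c$ and large $N$, later steps damp this error geometrically. Neither bound depends on the likelihood.

## III. Long-time behavior of the independent resampling PF

### A. Below the threshold

**Theorem 1.** Let $1<\kappa<\kappa_c$. There is a constant $C=C(\kappa)$ such that, for every model satisfying (1), all likelihoods $0<g_k<\infty$, all $|\varphi|\le1$ and all $N\ge2$,

$$\sup_{k\ge0}\ {\rm var}\big(\widehat\Theta^{\rm I\text{-}SIR}_{N,k}\big)\le C/N,$$

and the forgetting time of the I-SIR filter is at most $C\log N$.

Like the comparison in [1], this theorem controls the variance and not the bias.

The classical filter has no such variance bound for any $\kappa$. Take i.i.d. uniform states on $[0,1]$, the observation $0$, and Gaussian noise whose variance tends to zero. All particles then copy the smallest candidate, so the estimate of $\varphi=\mathbf 1_{[0,1/N]}$ has variance of order one.

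### B. Above the threshold

Fix $\kappa>\kappa_c$. The state is a pair $(J_k,\xi_k)$. The positions $\xi_k$ are i.i.d. uniform on the circle $\mathbb R/\mathbb Z$. The mode $J_k\in\{1,2,3,4\}$ is an independent Markov chain with transition matrix

$$P=\begin{pmatrix}\epsilon&\kappa\epsilon&\kappa\epsilon&*\\ \kappa\epsilon&\epsilon&\epsilon&*\\ \epsilon&\epsilon&\epsilon&*\\ \epsilon&\epsilon&\epsilon&*\end{pmatrix},\qquad\epsilon=\frac1{6\kappa}.$$

The last column completes each row sum to one. Its entries lie in $[1/2,1]$, so (1) holds. Set

$$u_1^*=\frac1{\kappa_c-1},\quad u_2^*=1-e^{\rho-1},\quad A=\epsilon\big(1+(\kappa-1)u_1^*\big),\quad B=\epsilon\big(1+(\kappa-1)u_2^*\big).$$

The initial mode has probabilities $(u_1^*,u_2^*,0,1-u_1^*-u_2^*)$.

The observation $Y_k$ is $\xi_k$ plus a noise whose pdf is $\nu_i$ in mode $i$. Let $I[w]$ be the indicator of the arc of length $w$ centered at zero, and put $I_0=I[N^{-3/2}]$ and $h=N^{-3}$. We choose

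$$\begin{aligned}
\nu_1&=c_1I_0+h^3/B, &\qquad \nu_2&=c_2I_0+h\,I\big[\tfrac{1-\rho}{AN}\big]+h^4,\\
\nu_3&=c_3I_0+h^2I\big[\tfrac1{AN}\big]+\rho h^3/A, & \nu_4&=c_4I_0+h^4,
\end{aligned} \tag{5}$$

where the normalizing constants satisfy $0<c_i\le N^{3/2}$ for large $N$.

The observations are very informative about the position. They are also i.i.d. uniform and independent of the modes. The exact posterior law of $J_k$ is therefore its prior law, which converges geometrically.

**Theorem 2.** Let $\kappa>\kappa_c$, and let $\varphi$ be the indicator of mode 1 in model (5). There are $c,C>0$ such that the following hold for all large $N$ and every observation sequence.

(a) If all particles start in mode 1, then with probability at least $1-e^{-cN}$,

$$(-1)^k\big(\widehat\Theta^{\rm I\text{-}SIR}_{N,k}-u_1^*\big)\ge c\qquad\text{for all }k\le e^{cN}.$$

If they all start in mode 2, the same holds with $(-1)^{k+1}$. In particular, the forgetting time exceeds $e^{cN}$.

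(b) If the particles start i.i.d. from the initial law of the model, then

$${\rm var}\big(\widehat\Theta^{\rm I\text{-}SIR}_{N,k}\big)\ge c\qquad\text{for }C\log N\le k\le e^{cN}.$$

Part (b) shows that no bad initialization is needed. The filter amplifies its own Monte Carlo fluctuations from order $N^{-1/2}$ to order one.

### C. Summary

Let $\mathcal V_N(\kappa)$ be the supremum of ${\rm var}(\widehat\Theta^{\rm I\text{-}SIR}_{N,k})$ over all models satisfying (1), all observation sequences, all times and all $|\varphi|\le1$. Let $\mathcal T_N(\kappa)$ be the corresponding supremum of the forgetting time.

**Corollary 1.** Fix $\kappa$ and let $N\to\infty$. If $1<\kappa<\kappa_c$, then $\mathcal V_N(\kappa)=\Theta(1/N)$ and $\mathcal T_N(\kappa)=\Theta(\log N)$. If $\kappa>\kappa_c$, then $\mathcal V_N(\kappa)=\Theta(1)$ and $\mathcal T_N(\kappa)=e^{\Theta(N)}$.

## IV. Comparison with the classical SIR filter

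### A. The oscillating model

We first run the classical filter on model (5), once with the same number of particles and once with the same number of candidates per step.

**Proposition 4.** In model (5), for large $N$ and every observation sequence, the classical filter with $N$ particles has forgetting time at most $C$. With $N^2$ particles, it satisfies

$$\sup_k\ \sup_{|\varphi|\le1}\ {\rm E}\big(\widehat\Theta^{\rm SIR}_{N^2,k}-\Theta_k\big)^2\le CN^{-1/2}.$$

So the long memory is caused by the independence of the pools. The classical filter regularly collapses onto one candidate, and this erases its past.

### B. Can independence reduce the accuracy for the same number of particles?

Over one step it cannot, by [1]. Over several steps, the loss can be almost as large as is possible for the estimate of a probability.

**Proposition 5.** For every $\delta\in(0,1)$ there are $\kappa$ and $k_0$ with the following property. For every large $N$, there are a time-homogeneous model satisfying (1) and an indicator function $\varphi$ such that, for every observation sequence and all $k\ge k_0$,

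$${\rm E}\big(\widehat\Theta^{\rm SIR}_{N,k}-\Theta_k\big)^2\le\delta,\qquad {\rm E}\big(\widehat\Theta^{\rm I\text{-}SIR}_{N,k}-\Theta_k\big)^2\ge1-\delta .$$

In this example a single pool rarely selects a certain wrong mode. With $N$ independent pools, a positive fraction of the particles select it at every step, and that fraction then grows.

## V. Conclusion

The one-step variance bound of independent resampling extends to all times and all positive likelihoods when the mixing ratio is below $\kappa_c$, and it fails for every ratio above $\kappa_c$. At the same point, the worst-case forgetting time changes from logarithmic to exponential in $N$.

The counterexamples are worst-case constructions, with noise densities tuned to $N$. We have not settled the case $\kappa=\kappa_c$. Nor have we treated other importance distributions or the reweighted filter of [1].

## Appendix

### Proof of Proposition 1

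Give candidate $j$ the time $T^j=\mathcal E^j/g(Z^j)$, where the $\mathcal E^j$ are independent unit exponentials. Let $T$ be the smallest time and $Z$ the corresponding candidate. Then $Z\sim\phi(\eta_1,\dots,\eta_N)$. Put

$$G_j(t)=\int\eta_je^{-tg},\qquad a_j(t,z)=\frac{\eta_j(z)g(z)e^{-tg(z)}}{G_j(t)},\qquad a=\sum_ja_j .$$

We have $\Pr(T>t)=\prod_jG_j(t)=\exp(-\int_0^t\!\int a)$, and $(T,Z)$ has density $a(t,z)\Pr(T>t)$.

Suppose that a second race has rate $a'=ba$, with $e^{-r}\le b\le e^r$. By Fubini's theorem, the divergence between the two laws of $(T,Z)$ is

$${\rm E}\Big[-\log b(T,Z)+\int_0^T\!\!\int(a'-a)\Big]={\rm E}\big[(b-1-\log b)(T,Z)\big]\le e^r-1-r .$$

The same bound holds for the laws of $Z$. Since $e^r-1-r\le r^2$ for $r\le\sqrt2$, and $H^2\le2$ always, we also get $H\le r$.

In (a), each ratio $a'_j/a_j$ lies in $[e^{-2\epsilon},e^{2\epsilon}]$, so we may take $r=2\epsilon$.

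In (b), the rates $a_j$ associated with any two parents are within a factor $\kappa^2$ of each other. Changing one parent therefore increases $a$ by at most $(\kappa^2-1)\min_ja_j\le\kappa^2a/N$. By symmetry we may take $r=\kappa^2/N$.

Let $Q^{(j)}$ be obtained from $Q$ by redrawing $X^j$, and let $Q'$ be an independent copy of $Q$. Unconditionally the candidates are i.i.d. from $\mu f$, so ${\rm E}Q'=\phi(\mu f)$. We use the convexity of $H^2$, and then the Efron–Stein inequality [15, Thm. 3.1] at each $z$:

$${\rm E}H^2(Q,\phi(\mu f))\le{\rm E}H^2(Q,Q')=2\int{\rm var}\sqrt{Q(z)}\,dz\le\sum_j{\rm E}H^2(Q,Q^{(j)})\le\frac{\kappa^4}N .\qquad\blacksquare$$

### Proof of Proposition 2

We use the following form of (2):

$$\kappa_c-1=(1+\rho)e^{2-\rho},\qquad(\kappa_c-1)e^{\rho-1}=\kappa_c\rho . \tag{6}$$

*Reduction.* We must bound the absolute value of each ratio by $1$, and that of the difference of any two ratios by $1+\rho$. Both quantities are seminorms of $S$. Moreover, $S$ is a convex combination of two of its translates, with values in $[-\rho,1]$ and in $[-1,\rho]$ respectively. By convexity and a change of sign, we may assume that $S\in[-\rho,1]$.

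Fubini's theorem gives ${\rm E}F=0$. Hence ${\rm E}[(F-p)R]\le-p+(\kappa_c-1){\rm E}(F-p)_+$ for every real $p$, and

$$p\le{\rm E}[FR]/{\rm E}R\quad\Longrightarrow\quad p\le(\kappa_c-1){\rm E}(F-p)_+ . \tag{7}$$

Strict inequality on the left gives strict inequality on the right, and the same implications hold for $-F$. This is the dual description of expectiles [14].

*A verification principle.* We bound the right side of (7) by a standard argument from optimal control. Let $\psi$ be convex. Let $U$ be continuously differentiable with bounded derivative, and suppose that for all $y$

$$U(y)-U'(y)\ge\psi(y-1),\qquad U(y)+\rho U'(y)\ge\psi(y+\rho). \tag{8}$$

By convexity, $\psi(y-s)\le U(y)-sU'(y)$ for every $s\in[-\rho,1]$. For any real $d$, put $y_t=d+\int_0^t\sigma$. Then

$${\rm E}\,\psi(d+F)\le\int_0^\infty e^{-t}\big(U(y_t)-\sigma(t)U'(y_t)\big)dt=U(d), \tag{9}$$

because the integrand is almost everywhere the derivative of $-e^{-t}U(y_t)$.

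*One-sided bounds.* Let $\psi_1(x)=(x-1)_+$ and $t_0=2-\rho$, and define

$$U_1(y)=\begin{cases}\dfrac{e^{y-t_0}}{1+\rho},&y\le t_0,\\[2mm] y-1+\dfrac{\rho^2}{1+\rho}\,e^{-(y-t_0)/\rho},&y\ge t_0.\end{cases}$$

Both branches have value and derivative $1/(1+\rho)$ at $t_0$. We check (8).

- For $y\le t_0$, we have $U_1-U_1'=0=\psi_1(y-1)$ and $U_1+\rho U_1'=e^{y-t_0}\ge(1+y-t_0)_+=\psi_1(y+\rho)$.
- For $y\ge t_0$, we have $U_1+\rho U_1'=\psi_1(y+\rho)$ and $U_1-U_1'=y-2+\rho e^{-(y-t_0)/\rho}$. The latter is at least $y-2$, and it is nonnegative because $e^{-x}\ge1-x$.

Taking $d=0$ in (9) gives ${\rm E}(F-1)_+\le1/(\kappa_c-1)$. Taking $d=1.8$ gives

$${\rm E}(-F-0.8)_+={\rm E}(F+0.8)_+-0.8\le\frac{\rho^2}{1+\rho}e^{-(\rho-0.2)/\rho}<0.11<\frac{0.8}{\kappa_c-1}.$$

By the strict form of (7), every ratio lies in $[-0.8,1]$.

*Two-sided bound.* Let $\psi_2(x)=(x-1)_++(-\rho-x)_+$. Write $v=y-(1-\rho)$, and let $U_2=U_1+W$, where $W(y)=e^v-1-v$ for $v\le0$ and $W(y)=0$ otherwise.

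Since $W-W'=(1-\rho-y)_+$, the first inequality in (8) holds for $(U_2,\psi_2)$. For $v\ge0$, the second is the one already checked. For $v\le0$, it reads

$$(1+\rho+e^{-1})e^v-1-\rho-v\ \ge\ (-1-\rho-v)_+ .$$

The left side exceeds $-1-\rho-v$. Its minimum over $\mathbb R$ is $\log(1+\rho+e^{-1})-\rho>0.65-0.56>0$. So (9) applies.

For $0\le d\le1/4$, (6) gives

$$(\kappa_c-1)U_2(d)=1+\rho+(1+\kappa_c\rho)(e^d-1)-(\kappa_c-1)d\ \le\ 1+\rho, \tag{10}$$

since $1+\kappa_c\rho<5.25$, $e^d-1\le1.14\,d$ and $\kappa_c-1>6.58$.

Suppose now that two ratios $p$ and $-q$ satisfy $p+q>1+\rho$. Put $d=1-p$. Then $0\le d<q-\rho<1/4$. Apply (7) to $F$ at level $p$, and its strict form to $-F$ at level $\rho+d<q$. Adding the two inequalities gives

$$1+\rho<(\kappa_c-1)\,{\rm E}\,\psi_2(d+F),$$

which contradicts (9) and (10). $\blacksquare$

### Proof of Proposition 3

Fix $\theta$ and omit it from the notation. In the race above, put $G(t)=\int\eta e^{-tg}$. The pair $(T,Z)$ has density $N\eta(z)g(z)e^{-tg(z)}G(t)^{N-1}$, whose logarithmic derivative in $\theta$ is

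$$s(z)+(N-1)\frac{\int s\eta e^{-tg}}{G(t)} . \tag{11}$$

All these logarithmic derivatives are bounded uniformly in $\theta$, which justifies differentiation under the integrals.

The function $G$ decreases continuously and strictly from $1$ to $0$. So $\tau^j=-N\log G(T^j)$ is exponential with mean $N$, and $\tau=\min_j\tau^j$ is unit exponential. The law of $Z$ given $\tau=t$ is that of $Z^1$ given $\tau^1=t$. Put $S=s(Z)$, and define $\sigma$ and $F$ by (4). Since $\int s\eta=0$,

$$\int s\eta e^{-Tg}=\frac1N\int_\tau^\infty\sigma(t)e^{-t/N}dt=-\frac1N\int_0^\tau\sigma(t)e^{-t/N}dt .$$

Thus (11), evaluated at $(T,Z)$, equals $-F_N$, where

$$F_N=\int_0^\tau\big(1-\tfrac1N\big)e^{(\tau-t)/N}\sigma(t)\,dt-S .$$

Comparing with (4), we obtain

$${\rm E}|F_N-F|\le\|s\|_*\int_0^\infty e^{-v}\Big[\big(1-\tfrac1N\big)(e^{v/N}-1)+\tfrac1N\Big]dv=\frac{2\|s\|_*}N . \tag{12}$$

Fix a point $z'$. If $f(z'|\cdot)$ vanishes identically, set $s^+(z')=0$. Otherwise, by (1), $f(z'|Z)$ is proportional to $R=1+(\kappa-1)D$ for some $D\in[0,1]$. Differentiating $\eta^+(z')={\rm E}f(z'|Z)$ gives

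$$s^+(z')=-{\rm E}[F_NR]/{\rm E}R .$$

This is linear in $s$, so we may assume $\|s\|_*=1$.

Let $R_c=1+(\kappa_c-1)D$. As ${\rm E}F=0$,

$$\frac{{\rm E}[FR]}{{\rm E}R}=\frac{{\rm E}D+1/(\kappa_c-1)}{{\rm E}D+1/(\kappa-1)}\cdot\frac{{\rm E}[FR_c]}{{\rm E}R_c}.$$

The first factor is positive and at most $\lambda_0=(1-1/\kappa)/(1-1/\kappa_c)$. By Proposition 2, the second lies in a subinterval of $[-1,1]$ of length $1+\rho$. This interval contains zero and does not depend on $z'$. So the left side, as a function of $z'$, has norm $\|\cdot\|_*$ at most $\lambda_0$.

By (12), replacing $F$ with $F_N$ changes each value by at most $2\kappa/N$. It therefore changes the norm by at most $4\kappa/N$. $\blacksquare$

### Proof of Theorem 1

Let $\phi_k$ be the selection map with weight $g_k$. Put $\Phi_k\mu=\phi_k(\mu f_k)$ and $\Phi_{j,k}=\Phi_k\circ\dots\circ\Phi_{j+1}$. Let $Q_k$ be the conditional law of a particle at time $k$ given the past, with $Q_0=\mu_0$.

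*A crude bound.* For any two configurations of parents, Proposition 1(a) bounds the divergence between the corresponding laws $Q_k$ by $\kappa^2$. By (3), the laws of the next configurations satisfy ${\rm TV}\le1-\frac12e^{-\kappa^2N}$. Dobrushin coefficients are submultiplicative, so for every $\kappa$,

$$\text{forgetting time}\le\lceil 2e^{\kappa^2N}\rceil . \tag{13}$$

The variance is always at most one. It therefore suffices to treat $N\ge N_0(\kappa)$, and we may assume that the factor in Proposition 3 is at most some $\lambda=\lambda(\kappa)\in(0,1)$.

*Stability of the deterministic maps.* Given $\mu$ and $\mu'$, let $\eta_\theta=((1-\theta)\mu+\theta\mu')f_{j+1}$. By (1), $|s_\theta|\le(\kappa-1){\rm TV}(\mu,\mu')$, so $\|s_\theta\|_*\le2\kappa H(\mu,\mu')$.

Apply Proposition 3 at each of the following $k-j-1$ steps, and integrate over $\theta$. The logarithms of the two proposal pdfs at time $k$ then differ by at most $2\kappa\lambda^{k-j-1}H(\mu,\mu')$ on their common support. Proposition 1(a) gives

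$$H(\Phi_{j,k}\mu,\Phi_{j,k}\mu')\le C\lambda^{k-j}H(\mu,\mu'). \tag{14}$$

*Variance.* We use the usual telescoping decomposition [6]. By (14),

$$H(Q_k,\Phi_{m,k}Q_m)\le C\sum_{j=m+1}^k\lambda^{k-j}H(Q_j,\Phi_jQ_{j-1}).$$

The particles at time $j-1$ are conditionally i.i.d. from $Q_{j-1}$. Proposition 1(b) and Minkowski's inequality therefore yield

$$\big\|H(Q_k,\Phi_{m,k}Q_m)\big\|_{L^2}\le C/\sqrt N . \tag{15}$$

Also, $\widehat\Theta^{\rm I\text{-}SIR}_{N,k}$ is within $N^{-1/2}$ of $Q_k(\varphi)$ in $L^2$. By (15) with $m=0$, it is within $C/\sqrt N$ of the deterministic number $(\Phi_{0,k}\mu_0)(\varphi)$. This proves the variance bound.

*Forgetting.* We follow the Hellinger argument of [7]. Run two independent filters from arbitrary configurations at time $m$, and let

$$k=m+1+\lceil\log N/\log(1/\lambda)\rceil .$$

Applying (14) and (15) from time $m+1$ gives ${\rm E}H^2(Q_k,Q_k')\le C/N$. So $H^2(Q_k,Q'_k)\le2C/N$ with probability at least $1/2$. On this event, for large $N$, (3) gives

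$$1-{\rm TV}\big(Q_k^{\otimes N},Q_k'^{\otimes N}\big)\ge\tfrac12(1-C/N)^{2N}\ge c .$$

By convexity, the laws of the two configurations at time $k$ are within distance $1-c/2$. A bounded number of such blocks reduces the distance to $1/2$. $\blacksquare$

### Proof of Theorem 2

*One pool.* Let $u_1$ and $u_2$ be the fractions of parents in modes 1 and 2. We use the affine coordinates

$$\alpha=\frac{1+(\kappa-1)u_1}{1+(\kappa-1)u_1^*},\qquad\beta=\frac{1+(\kappa-1)u_2}{1+(\kappa-1)u_2^*},$$

which lie in $[1/\kappa,\kappa]$. The numbers $N_i$ of candidates in mode $i$ have variances at most $N$, and

$${\rm E}N_1=NB\beta,\qquad{\rm E}N_2={\rm E}N_3=NA\alpha .$$

Whatever $y_k$ is, the residuals $y_k-\xi$ of the candidates are i.i.d. uniform and independent of their modes. All the estimates below are uniform in the parents.

For $i=2,3$, call a candidate an *$i$-hit* if it has mode $i$ and its residual lies in the wider arc appearing in $\nu_i$. The candidates are independent, and each is a hit with probability $O(1/N)$. The expected numbers of 2-hits and 3-hits are $(1-\rho)\alpha$ and $\alpha$. Hence

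$$\Pr(\text{no 2-hit})=e^{-(1-\rho)\alpha}+O(1/N),\qquad\Pr(\text{no hit})=e^{-(2-\rho)\alpha}+O(1/N).$$

Outside an event of probability $O(N^{-1/2})$, no residual lies in the arc of $I_0$, and $N_1\ge1$. The selection then proceeds as follows, up to errors $O(Nh)$ in the probabilities.

- If there is a 2-hit, mode 2 is selected.
- If there is a 3-hit but no 2-hit, mode 3 is selected.
- If there is no hit, mode 1 is selected with probability $(N_1/B)/(N_1/B+\rho N_3/A)$, and mode 3 otherwise.

By the variance bounds, this last fraction is within $O(N^{-1/2})$ of $\beta/(\beta+\rho\alpha)$ in $L^1$. So modes 1 and 2 are selected with probabilities $\gamma_1+O(N^{-1/2})$ and $\gamma_2+O(N^{-1/2})$, where

$$\gamma_1=e^{-(2-\rho)\alpha}\frac{\beta}{\beta+\rho\alpha},\qquad\gamma_2=1-e^{-(1-\rho)\alpha}. \tag{16}$$

*An unstable fixed point.* Let $\Gamma(\alpha,\beta)$ be the pair $(\gamma_1,\gamma_2)$ expressed in the affine coordinates. By (6), $\Gamma(1,1)=(1,1)$. At $(\alpha,\beta)=(1+\delta,1-\rho\delta)$, we have

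$$\gamma_1=u_1^*(1-2\delta)+O(\delta^2),\qquad\gamma_2=u_2^*+(1-\rho)e^{\rho-1}\delta+O(\delta^2).$$

Therefore

$$\Gamma(1+\delta,1-\rho\delta)=(1-\ell_1\delta,\ 1+\ell_2\rho\delta)+O(\delta^2), \tag{17}$$

where

$$\ell_1=\frac{2(\kappa-1)u_1^*}{1+(\kappa-1)u_1^*},\qquad\ell_2=\frac{(\kappa-1)(1-\rho)e^{\rho-1}}{\rho\,\big(1+(\kappa-1)u_2^*\big)} .$$

Both factors are strictly increasing in $\kappa$. Both equal $1$ at $\kappa_c$, since (6) gives $1+(\kappa_c-1)u_2^*=\kappa_c(1-\rho)$. We can thus fix $\ell>1$ with $\ell^2<\min(\ell_1,\ell_2)$.

Define the quadrants

$$O_+(\delta)=\{\alpha\ge1+\delta,\ \beta\le1-\rho\delta\},\qquad O_-(\delta)=\{\alpha\le1-\delta,\ \beta\ge1+\rho\delta\}$$

in $(0,\infty)^2$. In (16), $\gamma_1$ decreases with $\alpha$ and increases with $\beta$, while $\gamma_2$ increases with $\alpha$. Together with (17), this gives a $\delta_0>0$ such that

$$\Gamma(O_\pm(\delta))\subset O_\mp(\ell^2\delta)\qquad\text{for }0<\delta\le\delta_0 .$$

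*The particle system.* Let $w_k$ be the value of $(\alpha,\beta)$ at time $k$. Its conditional mean is $\Gamma(w_{k-1})+O(N^{-1/2})$, and it is an average of $N$ conditionally independent bounded vectors. Fix a large constant $L$. For $LN^{-1/2}\le\delta\le\delta_0$, Hoeffding's inequality gives

$$\Pr\big(w_k\notin O_\mp(\ell\delta)\ \big|\ \text{past}\big)\le2e^{-c_0N\delta^2}\qquad\text{on }\{w_{k-1}\in O_\pm(\delta)\}, \tag{18}$$

where $c_0>0$ does not depend on $L$.

Decrease $\delta_0$ if necessary, so that the configurations entirely in mode 1 and entirely in mode 2 belong to $O_+(\delta_0)$ and $O_-(\delta_0)$ respectively. Part (a) follows from (18) with $\delta=\delta_0$ and a union bound.

For (b), put $\delta^{(k)}=\min(\delta_0,\ell^kLN^{-1/2})$. Choose $L$ large and $c$ small enough that, for large $N$,

$$\sum_{k\le e^{cN}}2e^{-c_0N(\delta^{(k)})^2}\le\tfrac12 .$$

The vector $\sqrt N(w_0-(1,1))$ has a nondegenerate Gaussian limit. So each of the events $\{w_0\in O_\pm(\delta^{(0)})\}$ has probability at least some $p_0>0$.

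Given either event, (18) shows that with probability at least $1/2$, $w_k$ alternates between the quadrants at levels $\delta^{(k)}$ until time $e^{cN}$. For $k\ge C\log N$ we have $\delta^{(k)}=\delta_0$. At each such time up to $e^{cN}$, the fraction of particles in mode 1 is therefore above $u_1^*$ by a fixed amount with probability at least $p_0/2$. It is below $u_1^*$ by that amount with probability at least $p_0/2$ as well. This proves (b). $\blacksquare$

### Proof of Corollary 1

Theorems 1 and 2 and bound (13) leave only the lower bounds for $\kappa<\kappa_c$. As in [7, Example 4.1], take the states $\pm1$, a constant likelihood, and probability $\kappa/(1+\kappa)$ of staying in place. Let $\varphi(x)=x$ and $r=(\kappa-1)/(\kappa+1)$.

The conditional variance of the estimate is at least $(1-r^2)/N$, which gives the lower bound on $\mathcal V_N$. Started from the two constant configurations, the estimates after $n$ steps have means $\pm r^n$. Their variances are at most $C/N$ by Theorem 1. By Chebyshev's inequality, their laws are at distance at least $1-2Cr^{-2n}/N$. Hence $\mathcal T_N\ge c\log N$. $\blacksquare$

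### Proof of Proposition 4

Whatever the parents, with probability at least $c$ a pool of size $N$ contains exactly one 2-hit and no residual in the arc of $I_0$. All $N$ draws then select that hit, with probability $1-O(N^2h)$. Its residual is uniform on the wider arc of $\nu_2$ minus the arc of $I_0$, a set on which its weight is constant. So the law of the new configuration dominates $c/2$ times a probability measure that does not depend on the parents. The forgetting time is therefore bounded.

Now use $n=N^2$ particles. Let $\hat\pi_j$ be the weighted pool at time $j$, with $\hat\pi_0=\mu_0$, and put

$$\varphi_j(x)={\rm E}[\varphi(X_k)\,|\,X_j=x,\ y_{j+1:k}].$$

In model (5), $\int f(z|x)g_j(z)\,dz=1$ for every $x$, so $\varphi_{j-1}(x)=\int f(z|x)g_j(z)\varphi_j(z)\,dz$. Since $P_{i4}\ge1/2$, the oscillation of $\varphi_j$ is at most $2\cdot2^{-(k-j)}$. We have

$$\hat\pi_k(\varphi)-\Theta_k=\sum_{j=1}^k\big[\hat\pi_j(\varphi_j)-\hat\pi_{j-1}(\varphi_{j-1})\big].$$

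Given the earlier pools, pool $j$ is i.i.d. from $\eta=\hat\pi_{j-1}f$. The $j$-th term is then the error of a self-normalized importance sampling estimate with weight $g_j$. For a test function bounded by one, such an estimate has mean square error at most $4\eta(g_j^2)/(n\,\eta(g_j)^2)$ [16, Thm. 2.1].

Here $\eta(g_j)=1$ and $g_j\le2N^{3/2}$. After centering $\varphi_j$, the $j$-th term thus has $L^2$ norm at most $2^{-(k-j)}(8N^{-1/2})^{1/2}$. Summing over $j$ gives the required bound. The final resampling adds at most $1/n$ to the mean square error. $\blacksquare$

### Proof of Proposition 5

We use the construction of Section III-B with two modes and parameters $L,\kappa\ge2$. The chain starts in mode 2, with $P_{11}=\kappa^{-1}$ and $P_{21}=\kappa^{-2}$, so (1) holds. The noise pdfs are

$$\nu_1=c_1I_0+h\,I[L\kappa/N]+h^3,\qquad\nu_2=c_2I_0+h^2 .$$

Let $\varphi$ be the indicator of mode 1, so that $\Theta_k\le1/\kappa$. Let $u_k$ be the fraction of particles in mode 1. The terms $o(1)$ below refer to $N\to\infty$ and are uniform in time, in the parents and in the observations.

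Call a candidate a hit if it has mode 1 and its residual lies in the arc of length $L\kappa/N$. A pool contains a hit with probability $\gamma(u_{k-1})+o(1)$, where

$$\gamma(u)=1-\exp\{-L(u+(1-u)/\kappa)\}.$$

Since $N^2h\to0$, outside an event of probability $o(1)$, $N$ draws from a pool all have mode 1 if it contains a hit, and all have mode 2 otherwise.

For the classical filter, $p_k=\Pr(u_k\ne0)$ therefore satisfies $p_0=0$ and

$$p_k\le L/\kappa+(1-e^{-L})p_{k-1}+o(1).$$

Its mean square error is thus at most $Le^L/\kappa+\kappa^{-2}+o(1)$ at all times.

For the I-SIR filter, $u_k-\gamma(u_{k-1})\to0$ in probability, uniformly. The map $\gamma$ is continuous and increasing. For $0\le u\le1-1/L$,

$$\gamma(u)>1-e^{-Lu}\ge\frac{Lu}{1+Lu}\ge u .$$

So for some $k_0=k_0(L,\kappa)$, the $k_0$-th iterate of $\gamma$ exceeds $1-1/L$ on all of $[0,1]$. Apply this to the last $k_0$ steps before any time $k\ge k_0$. We obtain $u_k\ge1-1/L$ with probability $1-o(1)$, so the mean square error is at least $(1-1/L-1/\kappa)^2-o(1)$.

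It remains to choose $L$ large, then $\kappa$, then $N$. $\blacksquare$
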